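# Efficient Estimation of Spectral Functionals for Stationary Gaussian Processes and Fields with Unknown Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** A centered stationary Gaussian process or field with unknown spectral density $f\in L^1\cap L^2(\mathbb R^d)$ is observed on a dilated symmetric convex body. We consider functionals $\int gf$, where $g$ is bounded and satisfies a Fourier tail condition; covariances are included. At every such $f$ we find the exact local asymptotic minimax risk, over neighborhoods in which the density is perturbed and its support may grow slightly. The optimal variance is $2(2\pi)^d\int f^2g^2/\rho$, where $\rho(\lambda)\ge1$ is the relative volume of a convex set determined by the observation window and the support of $f$. One estimator, which uses no knowledge of the support, attains this bound for all $f$. It is also minimax efficient in the classical sense, and it strictly improves on the sample covariance whenever $f\ne0$ vanishes on a nonempty open set. For densities with a bounded gap that satisfy a positivity and boundary condition, we prove local asymptotic normality, with a corrected Whittle formula, and efficiency in the sense of Hájek. Smooth nonlinear functionals are treated under a Sobolev condition on $f$.

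**Keywords** Efficient nonparametric estimation · Spectral functionals · Spectral gaps · Adaptation · Local asymptotic normality · Plurisubharmonic functions

**Mathematics Subject Classification** 62G20 · 62M15 · 62M40 · 32U35

## 1 Introduction

### 1.1 The Problem and Objectives

*The problem.* Let $X(t)$, $t\in\mathbb R^d$, be a real, centered, measurable stationary Gaussian field with unknown spectral density $\theta$ and covariance $r_\theta(u)=\int e^{iu\cdot\lambda}\theta(\lambda)\,d\lambda$. Let $K=-K$ be a compact convex set with nonempty interior. We observe $\mathbf X_T=\{X(t),\ t\in TK\}$, a record of volume $N_T=|TK|$, and wish to estimate a known functional $\Phi(\theta)$ as $T\to\infty$. A continuous-time process observed for time $T$ corresponds to $d=1$, $K=[-1/2,1/2]$.

For discrete time, the efficiency theory was developed by Millar [19], Has'minskii and Ibragimov [13, 16], Ginovyan [9, 10], and Dahlhaus and Wefelmeyer [6]. Our starting point is Ginovyan [11], which treats continuous time and aims at models with unbounded or vanishing spectral densities. Under Muckenhoupt and Hölder conditions, its conclusion is that periodogram-based estimators are efficient at $f$, with variance $4\pi\int f^2g^2$, where $g=\Phi'(f)$. Related results on local asymptotic normality (LAN) and efficiency are given by Solev and Zerbet [22], Cohen et al. [5], Chong and Mies [4], and Tsang [24].

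These information bounds concern densities that are positive almost everywhere. Spectral gaps have been studied in prediction theory; see Rosenblatt [21] and Babayan, Ginovyan and Taqqu [1].

Our objective is to determine the efficiency bound at an arbitrary $f\in L^1\cap L^2$, in every dimension, and to attain it without knowing where $f$ vanishes. The classical answer has to be changed. When the spectrum has a gap, the component of $X$ near frequency $\lambda$ can be reconstructed on a convex region $T\mathcal D(\lambda)$ that may be larger than $TK$. The volume of this region is the effective sample size at frequency $\lambda$.

For the functionals and neighborhoods specified in Sect. 1.2, we proceed as follows.

- We define $\mathcal D(\lambda)$ and compute it in examples (Proposition 2.1).
- Under a positivity and boundary condition $(\mathcal R)$, we prove LAN and a convolution theorem (Theorems 2.1 and 2.2).
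- Without that condition, we prove a local minimax lower bound (Theorem 2.3).
- We construct one estimator of the covariance function whose plug-in statistics attain these bounds for all supports simultaneously (Theorems 3.1 and 3.2).

The closest analytic results describe Christoffel functions and densities of states through potential theory. See Máté, Nevai and Totik [18] and Totik [23] for polynomials, Gubkin [12] and Eichinger, Gwaltney and Lukić [8] for continuous systems, and Berman, Boucksom and Witt Nyström [3] for several variables. Volumes of convex sets appear as densities of equilibrium measures in Bedford and Taylor [2]. We borrow trace counting in time and frequency from Landau [17], and the construction of entire functions from Hörmander [14, 15]. Das, Subba Rao and Yang [7] extend a record by prediction to reduce the bias of the periodogram; here the extension reduces the first-order variance.

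### 1.2 The Model

Let $\boldsymbol\Theta$ be the set of even nonnegative functions in $L^1\cap L^2(\mathbb R^d)$. For a nonempty closed set $E$ put
$$E_\delta=\{\lambda:\operatorname{dist}(\lambda,E)<\delta\}\cup\{\lambda:|\lambda|>1/\delta\}.$$
For $f\in\boldsymbol\Theta$ and a closed symmetric set $E\supset\operatorname{supp}f$, define
$$U_\delta(f,E)=\{\theta\in\boldsymbol\Theta:\ \|\theta-f\|_1+\|\theta-f\|_2<\delta,\ \ \theta=0\text{ a.e. outside }E_\delta\}.$$
The choice $E=\mathbb R^d$ gives ordinary norm neighborhoods. The choice $E=\operatorname{supp}f$ also localizes the support.

The functional satisfies one of the following two assumptions.

**Assumption 1.1** (Linear functionals) $\Phi(\theta)=\int g\theta$, where $g(\lambda)=\int e^{iu\cdot\lambda}\gamma(du)$ is bounded. Here $\gamma(du)=\gamma_1(du)+\gamma_2(u)\,du$, both parts are real and even, $\gamma_2\in L^2$, and
$$\int(1+|u|)^{d/2}|\gamma_1|(du)<\infty,\qquad \int_{|u|>L}\gamma_2^2\,du=O(L^{-d}).$$

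This covers all covariances $r_\theta(u)$ and all even $g\in C_c^\infty$. For $d=1$ it also covers the spectral function $\int_{-a}^a\theta$.

**Assumption 1.2** (Nonlinear functionals) $\Phi$ is Fréchet differentiable on the even real functions in $L^2$, and for some $0<\kappa\le1$,
$$\|\Phi'(\theta_1)-\Phi'(\theta_2)\|_2\le C\|\theta_1-\theta_2\|_2^\kappa .$$
The density $f$ belongs to the Sobolev space $W_2^\beta$ with $\beta>d(1+\kappa)/(2\kappa)$, and $\|\Phi'(\theta)\|_\infty$ is bounded on a $W_2^\beta$-neighborhood of $f$. In this case we put $g=\Phi'(f)$ and add the constraint $\|\theta-f\|_{W_2^\beta}<\delta$ to the definition of $U_\delta(f,E)$.

We write $X(t)=\int e^{it\cdot\lambda}dZ(\lambda)$ and $Z(p)=\int p\,dZ$, so that $\mathbb E_\theta|Z(p)|^2=\|p\|_\theta^2:=\int|p|^2\theta$. The space $PW_T$ consists of the entire functions $p(z)=\int_{TK}c(t)e^{it\cdot z}dt$ with $c\in L^2$. For such $p$, the variable $Z(p)=\int cX$ is observable.

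Throughout, $z=x+iy\in\mathbb C^d$ and $H(y)=\max_{t\in K}t\cdot y$. The letters $C,c$ denote positive constants, and $\zeta,\zeta_j$ are independent standard normal variables.

Section 2 contains the information bounds, Sect. 3 the estimators, and Sect. 4 the proofs.

## 2 Preliminary Results

### 2.1 The Effective Observation Window

Call an open set $G\subset\mathbb R^d$ *cobounded* if $G^c$ is bounded, and put $G^\eta=\{x:\operatorname{dist}(x,G^c)>\eta\}$. Let $\mathcal U(G)$ be the class of plurisubharmonic (psh) functions $u$ on $\mathbb C^d$ such that $u\le0$ on $G$ and $u(z)-H(y)$ is bounded above. Put
$$V_G=\sup\{u:u\in\mathcal U(G)\}.$$

**Definition 2.1** Let $D_G(\lambda)$ be the set of $\xi\in\mathbb R^d$ such that, for some $\varepsilon>0$,
$$V_G(z)\ge|\xi\cdot y|+\varepsilon|y|\quad\text{in a complex neighborhood of }\lambda .$$
For a nonempty closed set $E$, define
$$\mathcal D_E(\lambda)=\bigcup_{\delta>0}D_{E_\delta}(\lambda),\qquad \rho_E(\lambda)=\frac{|\mathcal D_E(\lambda)|}{|K|}\in[1,\infty].$$

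The sets $D_G(\lambda)$ and $\mathcal D_E(\lambda)$ are convex and symmetric, and they contain the interior of $K$. They grow when $G$ or $E$ shrinks. The conditions $\xi\in D_G(\lambda)$ and $\xi\in\mathcal D_E(\lambda)$ are open in $(\lambda,\xi)$. For symmetric $G$ or $E$ they are invariant under $\lambda\mapsto-\lambda$.

With the convention $1/\infty=0$, the efficiency bound will be
$$\sigma_E^2=\sigma_E^2(f,g):=2(2\pi)^d\int\frac{f^2(\lambda)g^2(\lambda)}{\rho_E(\lambda)}\,d\lambda .\tag{2.1}$$

**Proposition 2.1** *The following assertions hold.*

(a) *If $E=\mathbb R^d$, then $\rho_E\equiv1$. Otherwise $\rho_E>1$ on a nonempty relatively open subset of $E$.*

(b) *Let $d=1$, $K=[-a,a]$, and $M_E=a^{-1}\lim_{\delta\to0}V_{E_\delta}$. Then*
$$\rho_E(\lambda)=1+\frac1\pi\int_{\mathbb R\setminus E}\frac{M_E(s)}{(s-\lambda)^2}\,ds,\qquad\lambda\in E.$$

(c) *Let $K$ be the unit ball and $E=\{|\lambda|\ge c\}$. For $|\lambda|>c$, the set $\mathcal D_E(\lambda)$ is the interior of the convex hull of $K$ and the two points $\pm\lambda/\sqrt{|\lambda|^2-c^2}$.*

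For sets with finitely many bounded gaps, $M_E$ is the normalized symmetric Martin function of $\mathbb C\setminus E$ (cf. [8]).

*Example 2.1* For a continuous-time process with no spectrum in $(-c,c)$, the bound is
$$\sigma_E^2=4\pi\int_{|\lambda|>c}f^2(\lambda)g^2(\lambda)\sqrt{1-c^2/\lambda^2}\,d\lambda .$$
For $d=2$, part (c) gives $\rho_E=1+\frac2\pi(\tan\alpha-\alpha)$, where $\alpha=\arcsin(c/|\lambda|)$.

### 2.2 Local Asymptotic Normality

**Definition 2.2** (Condition $(\mathcal R)$) A density $f\in\boldsymbol\Theta$ satisfies $(\mathcal R)$ if there are a symmetric cobounded open set $G$ and a number $m$ such that:

1. $f=0$ a.e. outside $G$;
2. for every $\eta>0$, $f\ge c_\eta(1+|\lambda|)^{-m}$ a.e. on $G^\eta$, with $c_\eta>0$;
3. every boundary point of $G$ is an endpoint of an open segment contained in $G$.

In this case we take $E=\overline G$. We denote by $\mathcal T$ the space of even real $h\in C_c^\infty(G)$, and put $f_{T,h}=f\,(1+N_T^{-1/2}h)$.

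The condition requires no smoothness, allows poles, and permits arbitrarily fast decay of $f$ at $\partial G$. Let $\mathbb P_{T,\theta}$ be the law of $\mathbf X_T$.

**Theorem 2.1** *Let $f$ satisfy $(\mathcal R)$. For every $h\in\mathcal T$, under $\mathbb P_{T,f}$,*
$$\ln\frac{d\mathbb P_{T,f_{T,h}}}{d\mathbb P_{T,f}}=\Delta_T(h)-\frac12J(h)+o_P(1),\qquad J(h)=\frac1{2(2\pi)^d}\int h^2\rho_E\,d\lambda,$$
*where $\Delta_T$ is linear in $h$ and $\Delta_T(h)\Rightarrow N(0,J(h))$.*

Whittle's formula is the case $\rho_E\equiv1$.

### 2.3 Characterization of Limiting Distribution. H-Efficiency

An estimator $\widehat\Phi_T$ is *H-regular* at $f$ if, under $f_{T,h}$, the variable $N_T^{1/2}(\widehat\Phi_T-\Phi(f_{T,h}))$ has a limit law that does not depend on $h\in\mathcal T$.

**Theorem 2.2** *Let $f$ satisfy $(\mathcal R)$, and let Assumption 1.1 or 1.2 hold. The limit law of every H-regular estimator is a convolution of $N(0,\sigma_E^2)$ with a probability distribution.*

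As in [11], a regular estimator is called *H-efficient* if its limit law is $N(0,\sigma_E^2)$.

### 2.4 A Lower Bound for the Minimax Risk. IK-Efficiency

Let $\mathbf W$ be the class of continuous even loss functions that vanish at zero, are nondecreasing on $[0,\infty)$, and grow at most polynomially. Put
$$\mathcal R_{T,\delta}(\widehat\Phi_T)=\sup_{\theta\in U_\delta(f,E)}\mathbb E_\theta\,w\big(N_T^{1/2}(\widehat\Phi_T-\Phi(\theta))\big).$$

**Theorem 2.3** *Let $f\in\boldsymbol\Theta$, let $E\supset\operatorname{supp}f$ be nonempty, closed and symmetric, and let Assumption 1.1 or 1.2 hold. For all $w\in\mathbf W$ and $\delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{\widehat\Phi_T}\mathcal R_{T,\delta}(\widehat\Phi_T)\ge\mathbb E\,w(\sigma_E\zeta).$$

**Definition 2.3** An estimator is *IK-efficient at $(f,E)$* if, for all $w\in\mathbf W$,
$$\lim_{\delta\to0}\limsup_{T\to\infty}\mathcal R_{T,\delta}(\widehat\Phi_T)=\mathbb E\,w(\sigma_E\zeta).\tag{2.2}$$

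## 3 Main Results

### 3.1 Asymptotically Efficient Estimators

The construction uses pairs of filters. The first filter extrapolates a frequency band under a hypothesis about the support. The second controls the error of the first, whether or not the hypothesis is true.

**Proposition 3.1** *Let $G$ be cobounded, $\eta>0$, $n\ge1$ and $\psi\in C_c^\infty(G^\eta)$. Let $B$ be a compact set contained in $D_G(\lambda)$ for every $\lambda\in\operatorname{supp}\psi$. For all large $T$ there are $p_t,q_t\in PW_T$, depending continuously in $L^2$ on $t\in TB+\sqrt TK$, such that*
$$|q_t|\le T^{-n}\quad\text{on }G^\eta,\tag{3.1}$$
$$|p_t(\lambda)-\psi(\lambda)e^{it\cdot\lambda}|\le T^{-n}+2|q_t(\lambda)|\quad\text{on }\mathbb R^d.\tag{3.2}$$

*Bands.* For each integer $n\ge d+3$, fix finitely many smooth, real, even functions $\psi_0,\psi_1,\dots$ with $\sum_k\psi_k^2=1$. We require that $\psi_0=0$ on $\{|\lambda|\le n\}$ and that $1-\psi_0$ have compact support. Each $\psi_k$ with $k\ge1$ is supported in the union of a ball of radius $1/n$ and its reflection.

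*Channels.* Let $\mathcal O$ be the family of complements of finite symmetric unions of closed dyadic cubes. Let $\mathcal B$ be the family of symmetric convex polytopes with rational vertices that contain $K/2$. Enumerate both families.

A *channel* of band $k\ge1$ is a pair $(G,B)$, taken from the first $n$ members of $\mathcal O$ and $\mathcal B$, to which Proposition 3.1 applies with $\psi=\psi_k$ and $\eta=1/n$. For a channel $i$, denote these objects by $\Psi_i=\psi_k$, $G_i$ and $B_i$. Put $\Lambda_i=TB_i+\sqrt TK$ and define the statistics
$$Y_i(t)=\operatorname{Re}Z(p_t)\quad(t\in\Lambda_i),\qquad R_i=\int_{\Lambda_i}|Z(q_t)|^2dt .$$

Every band, including $k=0$, also has a *default channel*, with $B_i=(1-1/n)K$ and $R_i=0$. Write $\psi_k(\lambda)=\int e^{is\cdot\lambda}m_k(ds)$, where $m_k$ is a Schwartz function plus, for $k=0$, a unit mass at zero. For this channel set
$$Y_i(t)=\int_{TK/(2n)}X(t+s)\,m_k(ds).$$
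For large $T$ it is observable, and its multiplier satisfies (3.2) with $q_t=0$.

Let $\|\cdot\|_i$ be the norm of $L^2(\Lambda_i)$. Define
$$r_i[Y](u)=\frac1{|TB_i|}\int_{TB_i}Y(t+\tfrac u2)Y(t-\tfrac u2)\,dt\quad(u\in\sqrt TK),\qquad S_i(v)=\frac1{|TB_i|}\int_{TB_i}e^{it\cdot v}dt .$$

*Choice of $n$.* Let $n=n(T)\to\infty$ so slowly that all these filters exist, there are at most $\ln\ln T$ channels, and each channel satisfies
$$|\Lambda_i|\le T^{d+1},\qquad N_T\int S_i^2(v)\min\{1,\sqrt T|v|\}\,dv\le\frac1n .\tag{3.3}$$
For fixed $n$ these requirements hold for all large $T$, the last by scaling and dominated convergence. Hence $n(T)$ can be chosen independently of the spectral density.

*Selection.* For $A\in[n,n+1]$, accept all default channels, and all other channels for which
$$R_i\le T^{-A},\qquad\|Y_i\|_i^2\le T^{d+2}.\tag{3.4}$$
Let $i(k,A)$ be the accepted channel of band $k$ with the largest $|B_i|$, with ties broken in a fixed order. Put
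$$\widetilde r_T(u)=\int_n^{n+1}\sum_kr_{i(k,A)}[Y_{i(k,A)}](u)\,dA .$$
Averaging over $A$ will make the weights of the channels asymptotically nonrandom.

Finally, fix an even $\omega\in C_c^\infty(\operatorname{int}K)$ equal to one near zero. For $u\in TK$, let $r_T^0(u)$ be the average of $X(t+u/2)X(t-u/2)$ over $t\in TK/2$. Our covariance estimator is
$$\widehat r_T(u)=\omega(u/\sqrt T)\,\widetilde r_T(u)+\big[\omega(u/T)-\omega(u/\sqrt T)\big]r_T^0(u).\tag{3.5}$$
It does not depend on $f$, $E$ or $\Phi$.

**Theorem 3.1** *Under Assumption 1.1, the statistic $\widehat\Phi_T=\int\widehat r_T\,d\gamma$ is:*

(a) *IK-efficient at $(f,E)$ for every $f\in\boldsymbol\Theta$ and every nonempty closed symmetric $E\supset\operatorname{supp}f$;*

(b) *H-regular and H-efficient at every $f$ satisfying $(\mathcal R)$.*

For nonlinear functionals we undersmooth, following [11]. Choose $d/(2\beta)<\alpha<\kappa/(1+\kappa)$ and put
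$$\widehat f_T(\lambda)=(2\pi)^{-d}\int\omega(u/T^\alpha)\,\widehat r_T(u)e^{-iu\cdot\lambda}du .$$

**Theorem 3.2** *Assertions (a) and (b) of Theorem 3.1 hold for $\widehat\Phi_T=\Phi(\widehat f_T)$ at those $f$ for which Assumption 1.2 holds.*

### 3.2 Exact Asymptotics of the Minimax Mean Square Risk

**Corollary 3.1** *Under the assumptions of Theorem 2.3,*
$$\lim_{\delta\to0}\liminf_{T\to\infty}\ \inf_{\widehat\Phi_T}\ \sup_{\theta\in U_\delta(f,E)}N_T\,\mathbb E_\theta|\widehat\Phi_T-\Phi(\theta)|^2=2(2\pi)^d\int\frac{f^2g^2}{\rho_E},$$
*and the same holds with $\limsup$.*

Let $\bar r_T(u)$ be the unbiased sample covariance, that is, the average of $X(t)X(t+u)$ over all $t$ with $t,t+u\in TK$.

**Corollary 3.2** *If $0\ne f\in\boldsymbol\Theta$ vanishes on a nonempty open set, then for every $u$,*
$$\limsup_{T\to\infty}\frac{\mathbb E_f|\widehat r_T(u)-r_f(u)|^2}{\mathbb E_f|\bar r_T(u)-r_f(u)|^2}<1 .$$

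*Remark 3.1* Unlike Hodges' superefficiency, this gain does not increase the local minimax risk. Theorem 3.1(a) also applies with $E=\mathbb R^d$, so the estimator attains the classical bound over full norm neighborhoods of the same $f$.

*Remark 3.2* The construction is not meant as a numerical procedure: $n(T)$ grows very slowly, and the filters can have exponentially large norms. Adding a fixed noise with full spectral support removes the gain.

## 4 Proofs

### 4.1 Auxiliary Results

We use two standard facts about subharmonic functions (Ransford [20], Sects. 3.6 and 3.8). For functions bounded above, the maximum principle allows finitely many exceptional boundary points. Also, segments are non-thin: the upper limit of a subharmonic function along a segment equals its value at the endpoint.

We also use the multipliers
$$\chi(z)=\prod_{j=1}^d\Big(\frac{\sin az_j}{az_j}\Big)^l.$$
They satisfy $|\chi(z)|\le e^{CH(y)}$ and $|\chi(x)|\le C(1+|x|)^{-l}$. For small $a$ we have $\chi\ge1/2$ on any prescribed real compact set. Fix a smooth function $0\le\vartheta\le1$ on $\mathbb R^d$, supported in the unit ball and equal to one near zero.

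**Lemma 4.1** *Let $G$ be cobounded.*

(a) *Let $|e|=1$, and suppose that $x+se\in G$ for all real $s$ with $|s-s_0|>b$. Then every $u\in\mathcal U(G)$ satisfies*
$$u(x+se)\le H(e)\big|\operatorname{Im}\sqrt{(s-s_0)^2-b^2}\big|,\qquad s\in\mathbb C .$$

(b) *$V_G\in\mathcal U(G)$ and $H(y)\le V_G(z)\le H(y)+C_G$. For $x\in G$,*
$$V_G(z)\le H(y)+C_G|y|/\operatorname{dist}(x,G^c).$$

(c) *Suppose that $G$ satisfies item 3 of $(\mathcal R)$, and let $E=\overline G$. For every $\varepsilon>0$ there are $\eta,\delta>0$ such that $V_{G^\eta}<\varepsilon$ on $E_\delta$.*

*Proof* The identity $|\operatorname{Im}\sqrt v|^2=(|v|-\operatorname{Re}v)/2$ gives
$$|\operatorname{Im}s|\le\big|\operatorname{Im}\sqrt{s^2-b^2}\big|\le|\operatorname{Im}s|+b.$$
Thus the difference of the two sides in (a) is bounded above. It is subharmonic off the two real rays $|s-s_0|\ge b$, and nonpositive on them except possibly at their endpoints. The maximum principle proves (a).

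If $G^c$ lies in a ball of radius $b$, then (a) applies to every line. Hence $u\le H(y)+C_G$ for all $u\in\mathcal U(G)$. In the upper half-plane, the function $u(x+se)-H(e)\operatorname{Im}s$ is therefore at most $C_G$. It is nonpositive for real $|s|<\operatorname{dist}(x,G^c)$. Its Poisson majorant at $s=i|y|$, with $e=y/|y|$, gives the last bound in (b). Both bounds pass to the upper semicontinuous regularization of $V_G$. That regularization thus belongs to $\mathcal U(G)$ and equals $V_G$. The lower bound holds because $H(y)\in\mathcal U(G)$.

For (c) we use the usual accessibility argument. As $\eta\downarrow0$, the functions $V_{G^\eta}$ decrease to a nonnegative psh function that vanishes on $G$. By non-thinness it vanishes on $E$. The sets $\{x\in\mathbb R^d:V_{G^\eta}(x)\ge\varepsilon\}$ are compact and decreasing, and their intersection misses $E$. Hence one of them misses $E$, and therefore misses some $E_\delta$. ∎

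Under $(\mathcal R)$ we have $\mathcal D_E(\lambda)\subset D_G(\lambda)$. By part (b), $\rho_E$ is then locally bounded on $G$.

**Lemma 4.2** *Let $a\in C^2(\mathbb R^d)$ be real, with $|\partial^\mu a|\le Ar^{-|\mu|}$ for $|\mu|\le2$. There is a psh function $a^*$ such that $a^*=a$ on $\mathbb R^d$, $a^*(z)\ge a(x)$ for small $|y|$, and $a^*(z)\le A+CA|y|/r$. Here $C$ depends only on $d$ and $\vartheta$.*

*Proof* Take
$$a^*(z)=a(x)\vartheta(y/r)+CA\big(\sqrt{1+|y|^2/r^2}-1\big).$$
The Levi form of the second term is nonnegative, and is at least $cCAr^{-2}$ on $|y|\le r$. The first term is supported in that strip and has second derivatives $O(Ar^{-2})$. It suffices to take $C$ large. ∎

Fix a real even $\phi\in C_c^\infty$, supported in the unit ball, with $\|\phi\|_2=1$. Put $r=T^{-1/2}$, $\phi_r=r^{-d/2}\phi(\cdot/r)$, and
$$F_{\lambda,t}\,p=\int p(x)\phi_r(x-\lambda)e^{-it\cdot x}dx .$$
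Part (b) of the next lemma is the main step of the lower bound. It turns a single nonnegligible local Fourier coefficient of an observable filter into a competitor in Definition 2.1.

**Lemma 4.3** *Let $f$ satisfy $(\mathcal R)$, let $S\subset G$ be compact, and let $\varepsilon,c_0>0$. For all large $T$, all $\lambda\in S$ and all $p\in PW_T$ with $\|p\|_f\le1$:*

(a) $|p(\lambda)|^2+T^{-2}|\nabla p(\lambda)|^2\le CT^d$;

(b) *if $|F_{\lambda,t}\,p|\ge c_0$, then $t\in(1+\varepsilon)T\mathcal D_E(\lambda)$.*

*Proof* Choose a compact neighborhood $S'\subset G$ of $S$. Choose $\chi$ with $l\ge m$ and $\chi\ge1/2$ on $S'$.

(a) Take $\eta$ with $S'\subset G^{3\eta}$, and put
$$U(z)=\int_{|s|<\eta}|(\chi p)(z+s)|^2ds,\qquad s\in\mathbb R^d.$$
The function $\ln U$ is psh, and $U\le C$ on $G^{2\eta}$ by $(\mathcal R)$. Hence $(2T+C)^{-1}\ln(U/C)\in\mathcal U(G^{2\eta})$. Lemma 4.1(b) gives $U(\lambda+iy)\le Ce^{CT|y|}$. Integrating over $|y|<1/T$, we see that the integral of $|\chi p|^2$ over the complex ball of radius $1/T$ about $\lambda$ is at most $CT^{-d}$. The mean value and Cauchy estimates give (a).

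(b) Define the entire functions
$$q(z)=\chi(z)\int p(z+s)\phi_r(s)e^{-it\cdot s}ds,\qquad M(z)=e^{-it\cdot z}q(z).$$
For real $x$ we have $M(x)=\chi(x)F_{x,t}\,p$ and $|q(x)|=|M(x)|$. The Cauchy–Schwarz inequality and $(\mathcal R)$ give, for each $\eta$ and large $T$,
$$|q|\le C_\eta\ \text{ on }G^\eta,\qquad|\partial^\mu M|\le C_1r^{-|\mu|}\ \text{ on }S'\quad(|\mu|\le2),\tag{4.1}$$
where $C_1\ge1$. The constants do not depend on $p$, $\lambda$ or $t$.

Let $\varepsilon'>0$. By (4.1), $\ln|q|\le\ln C_\eta+(T+C)V_{G^\eta}$. Lemma 4.1(c) then provides $\delta>0$ such that, for large $T$,
$$\ln|q|\le\varepsilon'T\quad\text{on }E_\delta.\tag{4.2}$$

Since $|M(\lambda)|\ge c_0/2$, we have $|M|\ge c_0/4$ on a real ball of radius $c_1r$ about $\lambda$. Define
$$a_1(x)=-\ln C_1+\vartheta\Big(\frac{x-\lambda}{c_1r}\Big)\ln\frac{C_1}{|M(x)|},\qquad a_2(x)=-\varepsilon'Tb(x).$$
Here $0\le b\le1$ is a fixed smooth function that vanishes near $S$ and equals one outside $S'$. The sum $\ln|q|+a_1+a_2$ vanishes at real points near $\lambda$. It is nonpositive on $S'$ by (4.1), and on $E_\delta\setminus S'$ by (4.2).

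Apply Lemma 4.2 to $a_1$ with scale $r$ and $A=O(1)$, and to $a_2$ with scale $1$ and $A=O(\varepsilon'T)$. The psh function
$$u=T^{-1}(\ln|q|+a_1^*+a_2^*)$$
is nonpositive on $E_\delta$. For large $T$, the difference $u-(1+C\varepsilon')H(y)$ is bounded above, with $C$ independent of $\varepsilon'$.

We have $|\nabla M(\lambda)/M(\lambda)|\le C\sqrt T$. In a sufficiently small complex neighborhood of $\lambda$, which may depend on $T$, $p$ and $t$, it follows that
$$\ln|q(z)|\ge-t\cdot y+\ln|M(x)|-2C\sqrt T|y|.$$
For large $T$, this gives $u(z)\ge-t\cdot y/T-\varepsilon'|y|$ near $\lambda$.

If $\varepsilon'$ is small enough, the function
$$\frac{\max\{u(z),u(\bar z)\}+2\varepsilon'|y|}{1+\varepsilon}$$
belongs to $\mathcal U(E_\delta)$. Near $\lambda$ it is at least $(|t\cdot y|/T+\varepsilon'|y|)/(1+\varepsilon)$. Definition 2.1 gives (b). ∎

**Lemma 4.4** *Let $f$ satisfy $(\mathcal R)$ and $h\in\mathcal T$. Let $\{e_j\}\subset PW_T$ be an orthonormal basis of the closure of $PW_T$ in $L^2(f)$. Then*
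$$\limsup_{T\to\infty}N_T^{-1}\sum_j\int h^2|e_j|^2f\le2J(h).$$

*Proof* Put $\tau=h\sqrt f\in L^2$. By Lemma 4.3(a) and duality,
$$\sum_j\big(|e_j|^2+T^{-2}|\nabla e_j|^2\big)\le CT^d\tag{4.3}$$
on a neighborhood of $\operatorname{supp}h$. By Plancherel's theorem,
$$\sum_j\|\tau e_j\|_2^2=(2\pi)^{-d}\iint\sum_j|F_{\lambda,t}(\tau e_j)|^2\,d\lambda\,dt .\tag{4.4}$$

Let $\Omega=\{(\lambda,t):t\in(1+\varepsilon)T\mathcal D_E(\lambda)\}$. By Bessel's inequality, the integrand is at most $(h^2*\phi_r^2)(\lambda)$. Since $\rho_E$ is locally bounded on $G$, the contribution of $\Omega$ to (4.4) is at most
$$(1+\varepsilon)^dN_T\big(2J(h)+o(1)\big).$$

Outside $\Omega$, bound the integrand by
$$2\sum_j\big|F_{\lambda,t}\big((\tau-\tau(\lambda))e_j\big)\big|^2+2\tau^2(\lambda)\sum_j|F_{\lambda,t}e_j|^2 .$$
By Plancherel's theorem and (4.3), the integral of the first term is at most
$$CT^d\sup_{|s|\le r}\|\tau(\cdot+s)-\tau\|_2^2=o(T^d).$$

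By Lemma 4.3(b) and duality, $\sum_j|F_{\lambda,t}e_j|^2\to0$ uniformly for $\lambda\in\operatorname{supp}h$ and $(\lambda,t)\notin\Omega$. For fixed $L$, the part $|t|\le LT$ of the second term therefore contributes $o(T^d)$. Finally, (4.3) gives
$$\int|t|^2\sum_j|F_{\lambda,t}e_j|^2dt=(2\pi)^d\sum_j\big\|\nabla\big(e_j\phi_r(\cdot-\lambda)\big)\big\|_2^2\le CT^{d+2}.$$
So the part $|t|>LT$ contributes at most $CT^d/L^2$. Let $T\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Proposition 3.1* We use two results of Hörmander. First ([14], Theorem 4.4.2), if $\varphi$ is psh and $a$ is a $\bar\partial$-closed $(0,1)$-form with $\int|a|^2e^{-\varphi}<\infty$, then $\bar\partial v=a$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|a|^2e^{-\varphi}.$$
Second ([15], Sect. 15.1), a smooth function $v$ satisfies
$$|v(z)|\le CT^d\|v\|_{L^2(\mathbb B)}+CT^{-1}\sup_{\mathbb B}|\bar\partial v|,$$
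where $\mathbb B$ is the complex ball of radius $1/T$ about $z$.

By compactness there is $\varepsilon>0$ such that
$$(1-3\varepsilon)V_G(z)\ge|\xi\cdot y|+2\varepsilon|y|\qquad(x\in\operatorname{supp}\psi,\ |y|\le\varepsilon,\ \xi\in B).$$
Put $\varphi=2(1-3\varepsilon)TV_G$. Choose $\chi$ with $l=d+3$ and $\chi\ge1/2$ on $\operatorname{supp}\psi$. With $j=n+d+1$, define
$$\widetilde\psi(z)=\vartheta(y/\varepsilon)\sum_{|\mu|\le j}\partial^\mu(\psi/\chi)(x)\frac{(iy)^\mu}{\mu!},\qquad a_t=e^{it\cdot z}\,\bar\partial\widetilde\psi .$$
The sum telescopes under $\bar\partial$, so $|\bar\partial\widetilde\psi|\le C|y|^j$. For $t\in TB+\sqrt TK$ and large $T$,
$$|a_t|e^{-\varphi/2}\le C|y|^je^{-\varepsilon T|y|}\le CT^{-j}.$$
The forms $a_t$ are closed and have a fixed compact support. The solution of $\bar\partial v_t=a_t$ with least weighted norm therefore satisfies
$$|v_t(z)|\le CT^{-n-1}(1+|z|^2)\sup_{\mathbb B}e^{\varphi/2}.\tag{4.5}$$

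The function $p_t=\chi\,(e^{it\cdot z}\widetilde\psi-v_t)$ is entire. By (4.5) and Lemma 4.1(b), it is square integrable on $\mathbb R^d$ and bounded by $C_T(1+|z|^2)e^{(1-2\varepsilon)TH(y)}$. The Paley–Wiener–Schwartz theorem gives $p_t\in PW_{(1-2\varepsilon)T}$. Since $v_t$ is linear in $a_t$, the same estimates give continuity in $t$.

For $z\in G^\eta$, Lemma 4.1(b) gives $\varphi\le C$ on $\mathbb B$. Hence
$$|p_t(\lambda)-\psi(\lambda)e^{it\cdot\lambda}|\le CT^{-n-1}\quad\text{on }G^\eta .\tag{4.6}$$

Take $b_0\in C_c^\infty$ that equals one outside $G^\eta$ and vanishes on $\operatorname{supp}\psi$. Truncating its Fourier transform gives $b\in PW_{\varepsilon T}$ with $\|b-b_0\|_\infty\le CT^{-n-1}$. Put $q_t=bp_t\in PW_T$. On $G^\eta$, both (3.1) and (3.2) follow from (4.6). Outside $G^\eta$ we have $\psi=0$ and $|b|\ge1/2$, which gives (3.2) there. ∎

We shall use the following observation. For closed symmetric $E$ and $\delta>0$, there are $G\in\mathcal O$ and $\eta>0$ such that
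$$E_\eta\subset G^\eta,\qquad G\subset E_\delta .\tag{4.7}$$
To obtain $G$, remove all cubes of a sufficiently fine dyadic grid that meet the compact set $E_\delta^c$.

**Lemma 4.5** *Let $T\to\infty$ along a sequence, and let $\theta_T\in U_{\delta_T}(f,E)$ with $\delta_T\to0$. Let $\gamma_T$ be real even measures on $\sqrt TK$ with total variation $O(T^{d/4})$, and suppose that the functions $g_T(\lambda)=\int e^{iu\cdot\lambda}\gamma_T(du)$ are uniformly bounded. Consider, under $\theta_T$,*
$$\Xi_T=N_T^{1/2}\int(\widetilde r_T-r_{\theta_T})\,d\gamma_T .$$

(a) *Every moment of $\Xi_T$ is bounded.*

(b) *If $g_T\to g$ locally in measure, every subsequence has a further subsequence along which $\Xi_T\Rightarrow N(0,s^2)$ with $s\le\sigma_E$.*

(c) *If moreover $\theta_T=f_{T,h}$ and $\gamma_T$ does not depend on $h$, then this subsequence and $s$ can be chosen independently of $h$.*

*Proof* Put $X_i(t)=Z(\Psi_ie^{it\cdot\lambda})$, the true band component, and $v_i=\mathbb ER_i$. We use the equivalence of all moments on the second Gaussian chaos.

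The statistic $R_i$ has the law of $\sum\mu_j\zeta_j^2$ with $\mu_j\ge0$ and $\sum\mu_j=v_i$. Hence, if $v_i>0$,
$$\mathbb P(R_i\le\varepsilon v_i)\le e\,\mathbb Ee^{-R_i/(\varepsilon v_i)}\le e(1+2/\varepsilon)^{-1/2}\le2\sqrt\varepsilon .\tag{4.8}$$

*Step 1: accepted channels are accurate.* By (3.2) and (3.3),
$$\mathbb E\|Y_i-X_i\|_i^2\le CT^{d+1-2n}+8v_i,\qquad\mathbb E\|X_i\|_i^2\le CT^{d+1}.$$
For large $T$ we also have
$$\sup_u|r_i[Y_i](u)-r_i[X_i](u)|\le\|Y_i-X_i\|_i\,(\|Y_i\|_i+\|X_i\|_i).$$
If $v_i\le T^{-n/2}$, every moment of this difference decays faster than any power of $T$, because $n\to\infty$.

If $v_i>T^{-n/2}$, then by (4.8) the channel is accepted for some $A$ with probability at most $2T^{-n/4}$. On that event $\|Y_i\|_i^2\le T^{d+2}$. By the Cauchy–Schwarz inequality, the difference restricted to that event is again negligible in the same sense. Thus in $\Xi_T$ we may replace each selected $r_i[Y_i]$ by $r_i[X_i]$.

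*Step 2: the selection may be made nonrandom.* Choose any numbers $v_i^*\in[v_i/2,2v_i]$. Consider the deterministic rule that accepts $i$ when $v_i^*\le T^{-A}$, and then selects as before. Let $\nu_i$ be the measure of the set of $A\in[n,n+1]$ for which it selects $i$. Then $\sum_i\nu_i\Psi_i^2=1$.

Put $\ell=\ln\ln T$ and $a=(\ln T)^{-1/2}$. Outside a set of $A$ of measure at most $2\ell a$, no $v_i^*$ lies in $[T^{-A-a},T^{-A+a}]$. For these $A$, Markov's inequality and (4.8) show that the deterministic rule and (3.4) disagree with probability at most $C\ell T^{-a/2}$.

The mean of $r_i[X_i](u)$ is $\int e^{iu\cdot\lambda}\Psi_i^2\theta_T$. It is the same for all channels of a band, and its sum over the bands is $r_{\theta_T}(u)$. Put
$$\xi_i=N_T^{1/2}\int\big(r_i[X_i]-\mathbb Er_i[X_i]\big)\,d\gamma_T .$$
The variance formula of Step 3, applied to one channel, gives $\mathbb E\xi_i^2\le C\|g_T\|_\infty^2\|\theta_T\|_2^2$. By the Minkowski and Hölder inequalities, for every $b\ge1$,
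$$\Big\|\Xi_T-\sum_i\nu_i\xi_i\Big\|_{L^b(\mathbb P)}\le C_b\,\ell\big[\ell a+(\ell T^{-a/2})^{1/(2b)}\big]+o(1)\to0 .\tag{4.9}$$

*Step 3: the variance.* In Steps 3 and 4, both $x$ and $y$ denote real frequencies. The spectral representation shows that $\sum\nu_i\xi_i$ is a centered Gaussian quadratic form with kernel $N_T^{1/2}Q$, where
$$Q(x,y)=g_T\Big(\frac{x+y}2\Big)Q_0(x,y),\qquad Q_0(x,y)=\sum_i\nu_i\Psi_i(x)\Psi_i(y)S_i(x-y).$$
The kernel is real, symmetric and even. Therefore the variance is
$$s_T^2=2N_T\iint Q^2\theta_T(x)\theta_T(y)\,dx\,dy\le2\int\theta_T^2(x)\,N_T\!\int Q^2\,dy\,dx .\tag{4.10}$$

The Cauchy–Schwarz inequality gives $Q_0^2\le\sum\nu_i\Psi_i^2(x)S_i^2(x-y)$. Also $\int S_i^2=(2\pi)^d/|TB_i|$, and Bernstein's inequality gives $|\nabla g_T|\le C\sqrt T$. Using (3.3), we obtain
$$N_T\int Q^2\,dy\le(2\pi)^dg_T^2(x)\sum_i\nu_i\Psi_i^2(x)\frac{|K|}{|B_i|}+\frac Cn\le C.\tag{4.11}$$
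Together with (4.9), this proves (a).

Fix $x\in E$ and $B\in\mathcal B$ with $B\subset\mathcal D_E(x)$. By compactness, $B\subset D_{E_\delta}(x)$ for some $\delta$. Choose $G$ as in (4.7). Then $B\subset D_G(\lambda)$ for all $\lambda$ near $\pm x$.

For large $T$, the pair $(G,B)$ is thus a channel of every band with $\psi_k(x)\ne0$, and $\theta_T$ vanishes a.e. outside $G^{1/n}$. By (3.1), these channels have $v_i^*\le CT^{d+1-2n}\le T^{-n-1}$. The deterministic rule accepts them for every $A$, so it selects only channels with $|B_i|\ge|B|$ in those bands. Letting $|B|$ increase to $|\mathcal D_E(x)|$, we get
$$\limsup_{T\to\infty}\sum_i\nu_i\Psi_i^2(x)\frac{|K|}{|B_i|}\le\frac1{\rho_E(x)},\qquad x\in E.$$
Since $\theta_T^2\to f^2$ in $L^1$, relations (4.10) and (4.11) and Fatou's lemma give $\limsup s_T\le\sigma_E$ under the hypothesis of (b).

*Step 4: normality.* The quadratic form has the law of $\sum\mu_j(\zeta_j^2-1)$, where the $\mu_j$ are now the eigenvalues of the operator with kernel
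$$N_T^{1/2}\theta_T^{1/2}(x)Q(x,y)\theta_T^{1/2}(y).$$

Convolution with $S_i$ is a positive operator of norm $(2\pi)^d/|TB_i|$. Since $\sum\nu_i\Psi_i^2=1$, the operator $Q_0$ has norm $O(T^{-d})$. The representation
$$Q(x,y)=\int e^{iu\cdot x/2}Q_0(x,y)e^{iu\cdot y/2}\gamma_T(du)$$
gives $\|Q\|=O(T^{-3d/4})$.

The part of the weighted kernel on $\{\theta_T(x)\le L,\ \theta_T(y)\le L\}$ therefore has operator norm $O(LT^{-d/4})$. By (4.11), the remaining part has squared Hilbert–Schmidt norm at most $C\|\theta_T1_{\{\theta_T>L\}}\|_2\|\theta_T\|_2$. This tends to zero as $L\to\infty$, uniformly along the sequence. Hence $\max|\mu_j|\to0$. Along any subsequence with $s_T\to s$, Lyapunov's theorem gives the limit $N(0,s^2)$; the case $s=0$ is immediate. This proves (b).

For (c), take $v_i^*=\mathbb E_fR_i$. Then $Q$ does not depend on $h$, and (4.10) shows that $s_T$ depends on $h$ only through a factor $1+o(1)$. ∎

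**Lemma 4.6** *Let $\widehat\Phi_T$ be the estimator of Theorem 3.1 or 3.2, under the corresponding assumption. The conclusions (a)–(c) of Lemma 4.5 hold for $N_T^{1/2}(\widehat\Phi_T-\Phi(\theta_T))$.*

*Proof* *Linear case.* Take $\gamma_T=\omega(\cdot/\sqrt T)\gamma$. Then $g_T$ is a mollification of $g$, so Lemma 4.5 applies. By (3.5),
$$\widehat\Phi_T-\Phi(\theta_T)=N_T^{-1/2}\Xi_T+\int\big[\omega(\tfrac uT)-\omega(\tfrac u{\sqrt T})\big](r_T^0-r_{\theta_T})\,d\gamma+\int\big[\omega(\tfrac uT)-1\big]r_{\theta_T}\,d\gamma .$$
The last term is bounded in absolute value by
$$C|\gamma_1|(\{|u|>cT\})+CT^{-d/2}\|r_{\theta_T}1_{\{|u|>cT\}}\|_2=o(T^{-d/2}),$$
because $r_{\theta_T}\to r_f$ in $L^2$.

The middle term is a centered quadratic form with kernel $\widetilde g_T(\frac{x+y}2)S(x-y)$. Here $S$ corresponds to the window $TK/2$, and $\widetilde g_T$ is a difference of two mollifications of $g$. Thus $\widetilde g_T\to0$ boundedly a.e. As in (4.10), $N_T$ times its variance is at most $C\int\widetilde g_T^2\,(\theta_T^2*k_T)$, where $k_T$ is an approximate identity. This tends to zero, since $\theta_T^2*k_T\to f^2$ in $L^1$.

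*Nonlinear case.* Since $\alpha<1/2$, only $\widetilde r_T$ enters $\widehat f_T$ for large $T$. Apply Lemma 4.5(a) to symmetrized point masses. It shows that all moments of $N_T^{1/2}(\widetilde r_T-r_{\theta_T})(u)$ are bounded uniformly in $u\in\sqrt TK$. By Plancherel's theorem and Minkowski's inequality, every $L^b(\mathbb P)$-norm of $\|\widehat f_T-\theta_T\|_2$ is
$$O\big(T^{-d(1-\alpha)/2}+T^{-\alpha\beta}\big).$$
By the choice of $\alpha$, the Taylor remainder $O(\|\widehat f_T-\theta_T\|_2^{1+\kappa})$ is $o(N_T^{-1/2})$ in all these norms.

Write $\Phi'(\theta_T)(\lambda)=\int e^{iu\cdot\lambda}\Gamma_T(u)\,du$. The linear Taylor term equals $N_T^{-1/2}\Xi_T+O(T^{-\alpha\beta})$, with $\gamma_T(du)=\omega(u/T^\alpha)\Gamma_T(u)\,du$. The corresponding $g_T$ are uniformly bounded and converge to $g$ in $L^2$. Since $\alpha\beta>d/2$, conclusions (a) and (b) follow.

If $\theta_T=f_{T,h}$, replacing $\Phi'(\theta_T)$ by $\Phi'(f)$ costs $O(N_T^{-\kappa/2}\|\widehat f_T-\theta_T\|_2)$, which is also $o(N_T^{-1/2})$ in all moments. This gives (c). ∎

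### 4.2 Proofs of the Theorems

*Proof of Theorem 2.1* The observation is generated by the variables $Z(p)$, where $p\in PW_T$ has a real Fourier density $c$. Complete this real space in $L^2(f)$. By (4.3), the form $\int h|p|^2f$ defines a trace class operator on it. Let $b_j$ be its eigenvalues, so that $|b_j|\le\|h\|_\infty$.

In an eigenbasis, the observations are independent $N(0,1)$ variables $\zeta_j$ under $f$. Under $f_{T,h}$ they are independent $N(0,1+N_T^{-1/2}b_j)$. Put $J_T=(2N_T)^{-1}\sum b_j^2$. Bessel's inequality and Lemma 4.4 give $\limsup J_T\le J(h)$.

Expanding the product likelihood gives
$$\ln\frac{d\mathbb P_{T,f_{T,h}}}{d\mathbb P_{T,f}}=\frac1{2\sqrt{N_T}}\sum_jb_j(\zeta_j^2-1)-\frac12J_T+o_P(1).$$
The first term, $\Delta_T(h)$, is linear in the operator and hence in $h$. Along any subsequence with $J_T\to J'$, it converges in law to $N(0,J')$. It remains to prove that $J'\ge J(h)$.

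Take $g\in\mathcal T$ and $\Phi(\theta)=\int g\theta$. By Lemma 4.6, along a further subsequence our estimator is regular in the family $\{f_{T,ah}:a\in\mathbb R\}$, with limit $N(0,s^2)$ and $s\le\sigma_E(f,g)$. Hájek's one-dimensional convolution theorem gives
$$\Big(\int ghf\Big)^2\le s^2J'\le\sigma_E^2(f,g)\,J'.$$
If $J'=0$, the laws merge in total variation and regularity forces $\int ghf=0$, so the inequality still holds. Now let $g$ approach $h\rho_E/f$ in $L^2(G,f^2/\rho_E)$. This gives $J(h)\le J'$. ∎

*Proof of Theorem 2.2* We use the general convolution and local minimax theorems ([16]; [25], Sect. 3.11). Suppose a family is LAN on a linear space with information $J$, and the normalized functional has a linear derivative $\dot\Phi$ with $\sigma^2=\sup_h\dot\Phi(h)^2/J(h)<\infty$. Then every regular limit law has $N(0,\sigma^2)$ as a convolution factor. Moreover, the supremum over finite sets of local parameters of the asymptotic maximal risk is at least $\mathbb Ew(\sigma\zeta)$.

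Here $N_T^{1/2}(\Phi(f_{T,h})-\Phi(f))\to\int ghf$. The space $\mathcal T$ is dense in the even part of $L^2(G,\rho_E)$, so
$$\sup_{h\in\mathcal T\setminus\{0\}}\frac{(\int ghf)^2}{J(h)}=\sigma_E^2 .$$
The result follows from Theorem 2.1. The same argument applies along any subsequence. ∎

*Proof of Theorem 2.3* Choose $G\in\mathcal O$ as in (4.7). Every boundary point of $G$ lies in a closed grid cube whose interior is contained in $G$. Thus $G$ satisfies item 3 of $(\mathcal R)$.

Let $f_0$ be smooth, even, nonnegative, positive exactly on $G$, and equal to $|\lambda|^{-2d}$ for large $|\lambda|$. For small $\varepsilon>0$, the density $\theta=f+\varepsilon f_0$ satisfies $(\mathcal R)$ and belongs to $U_\delta(f,E)$. For each $h\in\mathcal T$, the density $\theta_{T,h}$ also belongs to $U_\delta(f,E)$ for large $T$.

The local minimax theorem at $\theta$ gives the lower bound $\mathbb Ew(\sigma\zeta)$, where
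$$\sigma^2=2(2\pi)^d\int\frac{\theta^2\,\Phi'(\theta)^2}{\rho_{\overline G}}\ge2(2\pi)^d\int\frac{f^2\,\Phi'(\theta)^2}{\rho_E}.$$
The inequality holds because $\theta\ge f$ and $E\subset\overline G$. In the linear case $\Phi'(\theta)=g$. In the nonlinear case $f$ is bounded and $\Phi'(\theta)\to g$ in $L^2$ as $\varepsilon\to0$. In both cases the right side tends to $\sigma_E^2$. ∎

*Proof of Theorems 3.1 and 3.2* (a) Suppose that the left side of (2.2) exceeds the right side. Then there are sequences $T\to\infty$, $\delta_T\to0$ and $\theta_T\in U_{\delta_T}(f,E)$ along which the risk exceeds $\mathbb Ew(\sigma_E\zeta)$ by a fixed amount. By Lemma 4.6, the losses are uniformly integrable, and along a subsequence the risk tends to $\mathbb Ew(s\zeta)$ with $s\le\sigma_E$. This is a contradiction. Theorem 2.3 gives the opposite inequality.

(b) By Lemma 4.6, every sequence has a subsequence along which the estimator is regular with limit $N(0,s^2)$, where $s\le\sigma_E$. Theorem 2.2 along that subsequence gives $s\ge\sigma_E$. Hence the limit exists and equals $N(0,\sigma_E^2)$ for every $h\in\mathcal T$. ∎

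*Proof of Proposition 2.1* If $E=\mathbb R^d$, Lemma 4.1(a) with $b=0$ gives $V_{E_\delta}(z)=H(y)$, so $\rho_E\equiv1$.

Otherwise take $\lambda_0\notin E$ and $0<c'<c=\operatorname{dist}(\lambda_0,E)$. The function
$$u(z)=\big|\operatorname{Im}\sqrt{(z-\lambda_0)\cdot(z-\lambda_0)-c'^2}\big|$$
is psh, satisfies $u\le|y|+c'$, and vanishes on $E_\delta$ for small $\delta$. As $z\to\lambda\in E$,
$$u(z)=|\xi'\cdot y|+o(|y|),\qquad\xi'=\frac{\lambda-\lambda_0}{\sqrt{|\lambda-\lambda_0|^2-c'^2}} .$$
If $K$ contains the centered ball of radius $a$, then $V_{E_\delta}\ge\max\{H(y),au\}$. Hence $\mathcal D_E(\lambda)$ contains the interior of the convex hull of $K$ and $\pm a\xi'$. When $c'$ is close to $c$ and $\lambda$ is near a point of $E$ closest to $\lambda_0$, we have $a\xi'\notin K$. This proves (a). Taking $\lambda_0=0$ and $c'\uparrow c$ also proves one inclusion in (c).

For the other inclusion, let $c'=c-\delta$ and consider the line $\lambda+se$, $|e|=1$. If it meets the ball of radius $c'$, the chord has midpoint $s_0=-\lambda\cdot e$ and half-length $b$, where $s_0^2-b^2=|\lambda|^2-c'^2$. If it misses the ball, take $b=0$. In both cases Lemma 4.1(a) gives
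$$\limsup_{s\downarrow0}V_{E_\delta}(\lambda+ise)/s\le\max\{1,|\xi'\cdot e|\}.$$
The right side is the support function of the convex hull of $K$ and $\pm\xi'$. This proves (c).

For (b), let $V=V_{E_\delta}$. Poisson modification on a disc in either open half-plane preserves $\mathcal U(E_\delta)$, so $V$ is harmonic there. The function $V-a|y|$ is bounded, and by non-thinness its boundary values equal $V$ a.e. Therefore
$$\frac{V(z)}{|y|}=a+\frac1\pi\int_{\mathbb R\setminus E_\delta}\frac{V(s)\,ds}{(s-x)^2+y^2}.$$
The right side is continuous at $z=\lambda\in E$, and its value there is the half-length of $D_{E_\delta}(\lambda)$. Let $\delta\to0$ and use monotone convergence. ∎

*Proof of Corollaries 3.1 and 3.2* Corollary 3.1 follows from Theorems 2.3, 3.1 and 3.2 with $w(x)=x^2$.

Since $r_f\in L^2$, the Gaussian fourth moment formula and dominated convergence give
$$N_T\operatorname{Var}_f\bar r_T(u)\to\int\big[r_f^2(v)+r_f(v+u)r_f(v-u)\big]dv=2(2\pi)^d\int f^2\cos^2(u\cdot\lambda)\,d\lambda .$$
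Apply Theorem 3.1(a) with $g(\lambda)=\cos(u\cdot\lambda)$ and $E=\operatorname{supp}f$. By Proposition 2.1(a), $\rho_E>1$ on a set of positive $f$-measure. Since $g\ne0$ a.e., $\sigma_E^2$ is strictly smaller than the last displayed limit. ∎
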